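# A Short Proof of the Implicit Bias Rate for Self-attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Vasudeva, Deora and Thrampoulidis on training a self-attention layer with normalized gradient descent (NGD). It states that, for nearly orthogonal tokens, the correlation between the key-query matrix $W_t$ and the max-margin token separator $W_{\rm mm}$ is $1-O((\log t)^2/t)$. We give a short, self-contained proof of the stronger bound $1-O(1/t)$, valid from the first iteration. A monotone potential keeps the attention on optimal tokens away from zero. One application of Jensen's inequality then shows that the component of $W_t$ orthogonal to $W_{\rm mm}$ is $O(\sqrt t)$, while the parallel component grows linearly. We take the hypotheses in the form in which the original appendix works with them, and we show by counterexamples that their printed form needs correction.

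## 1 Introduction

A self-attention layer learns which tokens of its input to select. Many key-query matrices make the same selection, so the one found by training reflects the *implicit bias* of the optimizer. For linear classifiers on separable data, gradient descent favors the max-margin direction [Soudry et al., 2018]. Tarzanagh et al. [2023a,b] identified the counterpart for attention: the solution $W_{\rm mm}$ of a hard-margin SVM that separates the best token of each sequence from the others.

Vasudeva, Deora and Thrampoulidis [2024], henceforth [VDT], gave a global, finite-time rate of convergence of NGD to this direction. Their proof first bounds the softmax scores from below, by an induction with nested cases. It then compares the gradient's correlations with $W_t$ and with $W_{\rm mm}$ up to a factor $1-\epsilon$. This step divides the samples into three groups, subdivides the tokens, and offsets one group against another. Finally, $\epsilon$ is tuned as a function of time, after a burn-in period. This leads us to two questions:

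- **Q1:** *Can the rate be proved without classifying samples or tuning an accuracy parameter?*
- **Q2:** *Are the factor $(\log t)^2$ and the burn-in period necessary?*

**Contributions.** For Q1, we give a proof with two main steps. First, each sample's softmax score plus a small multiple of the average score never decreases. Second, the normalized gradient has a bounded inner product with the component of $W_t$ orthogonal to $W_{\rm mm}$, in the direction that matters. The argument then ends as the perceptron convergence proof does. For Q2, the same proof removes both the logarithms in $t$ and the burn-in, over the entire range of step-sizes and initializations of [VDT] (Thm. 1).

One qualification is needed. With its assumption and conditioning parameter exactly as printed, [VDT, Thm. 1] is false (App. B). We therefore use the versions that appear in the calculations of its appendix. Sec. 3.3 describes the differences precisely.

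## 2 Preliminaries

Norms and inner products are Euclidean (Frobenius for matrices), and $\overline A:=A/\|A\|$. We write $x^\pm:=\max(\pm x,0)$.

The data are $n$ sequences $X_i=[x_{i,1},\dots,x_{i,T}]^\top\in\mathbb R^{T\times d}$, with $T\ge2$ and labels $y_i\in\{\pm1\}$. For a fixed decoder $u_*$, the model and the training loss are

$$\Phi(X;W)=u_*^\top X^\top\operatorname{softmax}(XWx_1),\qquad \widehat L(W)=\frac1n\sum_{i=1}^n e^{-y_i\Phi(X_i;W)}.$$

**Definition 1 (Token scores).** The score of $x_{i,\tau}$ is $\gamma_{i,\tau}:=y_iu_*^\top x_{i,\tau}$. Its maximizer over $\tau$, assumed unique, is denoted by $\mathrm{opt}_i$.

Write $o_i:=x_{i,\mathrm{opt}_i}$ for the *optimal token* and $q_i:=x_{i,1}$ for the query. For $\tau\ne\mathrm{opt}_i$, let $Z_{i\tau}:=(o_i-x_{i,\tau})q_i^\top$. All sums over $\tau$ exclude $\mathrm{opt}_i$. The softmax score of the optimal token is

$$\varphi_i(W)=\Big(1+\sum_\tau e^{-\langle Z_{i\tau},W\rangle}\Big)^{-1}.\tag{1}$$

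As in [VDT], the following problem is assumed feasible:

$$W_{\rm mm}:=\arg\min_W\|W\|\quad\text{s.t.}\quad\langle Z_{i\tau},W\rangle\ge1\ \text{ for all } i \text{ and } \tau\ne\mathrm{opt}_i.\tag{W-SVM}$$

## 3 Training Dynamics of $W$

We study the NGD iterates

$$W_{t+1}=W_t-\eta\,\frac{\nabla\widehat L(W_t)}{\|\nabla\widehat L(W_t)\|},\qquad t\ge0.\tag{2}$$

### 3.1 Setup

Let $\Lambda:=\|W_{\rm mm}\|$, $B:=\max_{i,\tau}\|x_{i,\tau}\|$, $\gamma_i:=\min_{\tau\neq \mathrm{opt}_i}\gamma_{i,\tau}$ and $g_i:=\gamma_{i,\mathrm{opt}_i}-\gamma_i>0$. The conditioning parameter is

$$\Upsilon:=\frac{\max_ig_i}{\min_ig_i}\,\exp\Big(\max_i\gamma_{i,\mathrm{opt}_i}-\min_i\gamma_i\Big)\ge1.$$

**Assumption 1 (Nearly orthogonal tokens).** Let $\delta$ be the largest value of $|\langle x_{i,\tau},x_{j,\tau'}\rangle|$ over positions $(i,\tau)\ne(j,\tau')$ that are not both optimal. Every token $x$ satisfies $\|x\|^2\ge4n\Upsilon T\delta$.

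**Assumption 2 (Two scores).** $\gamma_{i,\tau}=\gamma_i$ for all $i$ and all $\tau\ne\mathrm{opt}_i$.

Nothing is assumed about inner products between optimal tokens. They may be equal, orthogonal or antipodal, and their norms may differ widely.

The step-size and the initialization satisfy

$$0<\eta\le\frac{\log(2T)}{2B^2},\qquad\|W_0\|\le\frac{\eta}{4B^2\Lambda}.\tag{3}$$

This covers the choices of [VDT], where $\eta\le\log(2T-1)/(2B^2)$ and $W_0$ has independent $\mathcal N(0,\sigma_0^2)$ entries with $\sigma_0\le\eta/(8B^2\Lambda d)$. Indeed, Gaussian concentration gives $\|W_0\|\le2\sigma_0d$ with probability at least $1-e^{-d^2/2}$.

### 3.2 Main Results

**Theorem 1 (IB rate).** *Under Ass. 1–2 and (3), the iterates (2) satisfy, for every $t\ge1$,*

$$\big\langle\overline W_t,\overline W_{\rm mm}\big\rangle\ge1-\frac Ct,\qquad C:=\frac{24B^4\Lambda^3}{\eta}\log(8n\Upsilon T^4).$$

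*Equivalently, $\|\overline W_t-\overline W_{\rm mm}\|\le\sqrt{2C/t}$.*

For $t\ge t_0:=8n\Upsilon T^4$, the error $C/t$ is at most $24B^4\Lambda^3\eta^{-1}(\log t)/t$, which implies the bound of [VDT, Thm. 1]. If $B,\Lambda,T,\Upsilon$ and $\eta^{-1}$ are $O(1)$, the distance is $O(\sqrt{\log(2n)/t})$. The proof also recovers the sparsification rate of [VDT, Lem. 1].

**Lemma 1 (Softmax score rate).** *In the setting of Thm. 1, for every $i$ and every $t\ge32B^4\Lambda^2C$,*

$$\varphi_i(W_t)\ge\Big(1+(T-1)e^{-\eta t/(8B^2\Lambda^2)}\Big)^{-1}.$$

### 3.3 Remarks

**The orthogonality assumption.** The printed assumption of [VDT] is

$$\begin{aligned}\|x_{i,\tau}\|^2&\ge4n\Upsilon T\,|\langle x_{i,\tau},x_{j,\tau'}\rangle|&&(j\ne i,\ \tau'\ne\mathrm{opt}_j),\\ \langle o_i,o_j\rangle&\ge4n\Upsilon T\,|\langle x_{i,\tau},x_{k,\tau'}\rangle|&&(y_i=y_j\ne y_k).\end{aligned}\tag{P}$$

Under (P), NGD need not converge in direction to $W_{\rm mm}$ at all (App. B.1), so a correction is unavoidable. Ass. 1 drops the second line of (P) and strengthens the first in two ways, both taken from the appendix of [VDT]:

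- It includes pairs of tokens from the same sequence. The proof of [VDT, Lem. 3] applies the assumption to such pairs.
- It compares the smallest squared norm with the largest inner product. This is the inequality that [VDT, Lem. 6] checks for their Gaussian data model.

We do not claim that this is the weakest possible correction. However, we use Ass. 1 only to show that $\varphi_i(W_t)\ge(2T)^{-3/2}$. Our rate therefore also holds under any other correction that yields the bound $\varphi_i(W_t)\ge1/(2T)$ on which the original proof relies.

**The conditioning parameter.** Our $\Upsilon$ is the quantity given that name in the proof of [VDT, Lem. 3]. Their main text has $\exp(\max_ig_i)$ as the second factor. The two definitions agree when all $\gamma_i$ are equal, as in their data model. In general, the main-text parameter does not control the rate (App. B.2).

**Other losses.** The proof applies unchanged to any $C^1$ loss $\ell$ with $\ell'<0$. One replaces the second factor of $\Upsilon$ by $\max|\ell'|/\min|\ell'|$, taken over $[\min_i\gamma_i,\max_i\gamma_{i,\mathrm{opt}_i}]$.

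### 3.4 Proof Sketch of Theorem 1

The complete proof is in App. A. Write $U:=\overline W_{\rm mm}$ and $W^\perp:=W-\langle W,U\rangle U$. The negative gradient is a positive multiple of

$$G=\sum_{i,\tau}w_{i\tau}Z_{i\tau},\qquad w_{i\tau}=c_i\,\varphi_i^2\,e^{-\langle Z_{i\tau},W\rangle},\qquad c_i\in[1,\Upsilon].\tag{4}$$

Apart from the prefactors $c_i\varphi_i^2$, this is the descent direction of a *linear* classifier with exponential loss on the points $Z_{i\tau}$. Positivity of the weights already makes $\langle W_t,U\rangle$ grow linearly.

The first step bounds the prefactors from below. By near-orthogonality, the score that any one sample loses in an iteration is at most $\theta:=(2T)^{-3/2}$ times the gain in the average score. The average can gain at most $1$ in total, and each score starts at $2\theta$ or more. Hence no score ever falls below $\theta$ (Lem. 3).

The second step compares every weight with that of a single support vector. This shows that the normalized weights are at most $\Upsilon\theta^{-2}e^{-\langle Z_{i\tau},W^\perp\rangle}$. Jensen's inequality turns this into a constant upper bound on $\langle\overline G,W^\perp\rangle$ (Lem. 4). Thus $\|W_t^\perp\|^2$ grows by at most a constant per iteration, and the angle between $W_t$ and $U$ is $O(t^{-1/2})$.

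## 4 Related Work

**Implicit bias of linear models.** Comparing linear growth in one direction with linear growth of a squared norm is the perceptron argument of Novikoff [1962]. Splitting the iterate along and across the max-margin direction is also an established technique [Soudry et al., 2018; Ji and Telgarsky, 2019, 2021; Wu et al., 2023]. In particular, we borrow from Ji and Telgarsky [2019] the use of SVM duality to find a support vector that correlates non-positively with the orthogonal component. Lem. 4 adapts this idea to varying prefactors, without requiring the support vectors to span the space.

Baek et al. [2025] prove asymptotic convergence with bounded, time-varying sample weights and decaying steps. Yang et al. [2026] obtain rates for normalized mirror descent on convex losses by comparison with points on the max-margin ray.

**Transformers theory.** The problem (W-SVM) and Ass. 2 come from Tarzanagh et al. [2023a,b]. The closest work is [VDT]. From it we retain the plan of first bounding the softmax scores from below, and the linear growth estimate, which we reprove as (6). Our potential argument replaces their Lem. 3, and our Jensen step replaces their Lem. 7 together with the schedule for $\epsilon$.

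Huang et al. [2024] follow a plan similar to that of [VDT] and obtain a $(\log t)^2/t$ rate for next-token prediction with an orthonormal vocabulary. Sheen et al. [2024] treat gradient flow with separate key and query matrices.

## 5 Conclusion and Future Work

Once the optimal tokens keep a fixed share of the attention, NGD on self-attention is a boundedly reweighted linear problem, and a perceptron-type argument gives its rate. For generic linear problems and loss-normalized steps, the distance to the max-margin direction is $O(1/t)$ [Ji and Telgarsky, 2021]. It would be interesting to reach that rate here with explicit constants, and to extend the argument to a jointly trained decoder.

# Appendix

## A Training only $W$

### A.1 Preliminaries

We use the constants

$$L:=\log(2T),\qquad\theta:=(2T)^{-3/2},\qquad H:=\log(nT\Upsilon\theta^{-2})=\log(8n\Upsilon T^4),\qquad\beta:=\frac1{2n\Upsilon T}.$$

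By Ass. 2, $y_i\Phi(X_i;W)=\gamma_i+g_i\varphi_i$. By (1), $\nabla\varphi_i=\varphi_i^2\sum_\tau e^{-\langle Z_{i\tau},W\rangle}Z_{i\tau}$. This proves (4), where $c_i$ is $g_ie^{-\gamma_i-g_i\varphi_i}$ divided by the smallest of these $n$ numbers. The update is therefore $W_{t+1}=W_t+\eta\overline G(W_t)$.

Put $w_i:=\sum_\tau w_{i\tau}$ and $w:=\sum_iw_i>0$. Since $\langle Z_{i\tau},U\rangle\ge1/\Lambda$ and $\|Z_{i\tau}\|\le2B^2$,

$$w/\Lambda\le\langle G,U\rangle\le\|G\|\le2B^2w.\tag{5}$$

In particular, $G\ne0$ and $2B^2\Lambda\ge1$, so (3) gives $\|W_0\|\le\eta/2$. Each step increases $\langle W_t,U\rangle$ by at least $\eta/(2B^2\Lambda)$. Hence, by (3),

$$\langle W_t,U\rangle\ge\frac{\eta t}{4B^2\Lambda}\qquad\text{for all }t\ge1.\tag{6}$$

### A.2 Key Lemmas

The first lemma expresses Ass. 1 in terms of the matrices $Z_{i\tau}$.

**Lemma 2.** *Under Ass. 1, there are $\rho_1,\dots,\rho_n\in[0,B^2]$ such that, for all non-optimal $\tau,\tau'$ and all $j\neq i$,*

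$$\langle Z_{i\tau},Z_{i\tau'}\rangle\ge\rho_i^2,\qquad\langle Z_{i\tau},Z_{j\tau'}\rangle\ge-\beta\rho_i\rho_j.$$

*Proof.* Let $\varepsilon:=\beta/2\le 1/8$, so that $\delta\le\varepsilon\|x\|\|x'\|$ for any tokens $x,x'$. Set $\rho_i:=\sqrt{1-3\varepsilon}\,\|o_i\|\|q_i\|$. Expanding gives $\langle Z_{i\tau},Z_{i\tau'}\rangle\ge\|q_i\|^2(\|o_i\|^2-3\delta)\ge\rho_i^2$.

For $j\ne i$, we have $\langle Z_{i\tau},Z_{j\tau'}\rangle=\langle q_i,q_j\rangle(s+r)$, where $s=\langle o_i,o_j\rangle$ and $|r|\le3\delta$. If both queries are optimal tokens, this equals $s(s+r)\ge-r^2/4\ge-3\delta^2$. Otherwise $|\langle q_i,q_j\rangle|\le\delta$. Either way,

$$\langle Z_{i\tau},Z_{j\tau'}\rangle\ge-\delta\big(\|o_i\|\|o_j\|+3\delta\big)\ge-\varepsilon\,\frac{1+3\varepsilon}{1-3\varepsilon}\,\rho_i\rho_j\ge-\beta\rho_i\rho_j,$$

because $\varepsilon\le1/16$ when $n\ge2$. ∎

**Lemma 3 (Scores stay bounded below).** *Under Ass. 1–2 and (3), for each $j$ the potential $\varphi_j(W_t)+\frac\theta n\sum_i\varphi_i(W_t)$ is non-decreasing in $t$. Moreover, $\varphi_j(W_t)\ge\theta$ for all $t\ge0$.*

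*Proof.* Evaluate all quantities at $W_t$, and write $\varphi_i':=\varphi_i(W_{t+1})$. The step changes $\langle Z_{i\tau},W\rangle$ by $\Delta_{i\tau}:=\eta\langle Z_{i\tau},\overline G\rangle\le2\eta B^2\le L$.

We first bound these changes from below. Let $b_i:=\rho_iw_i$ and $S:=\sum_ib_i$. Lem. 2 gives $\langle Z_{i\tau},G\rangle\ge\rho_i(b_i-\beta S)$. Multiply by $w_{i\tau}$ and sum. Using Cauchy–Schwarz and $n\beta\le1/4$, we get

$$\|G\|^2\ge\sum_ib_i^2-\beta S^2\ge\frac{3S^2}{4n}.$$

With $A:=\eta\|G\|/(6n\Upsilon^2T^2)$, it follows that

$$\Delta_{i\tau}\ge-\frac{\eta B^2\beta S}{\|G\|}\ge-L\beta\sqrt n\ge-1,\qquad w_i\Delta_{i\tau}\ge\frac{\eta\, b_i(b_i-\beta S)}{\|G\|}\ge-\frac{\eta\beta^2S^2}{4\|G\|}\ge-\frac A2.$$

The second bound implies $2\sum_\tau w_{i\tau}\Delta_{i\tau}^-\le A$.

We now pass to the scores. On $[-1,L]$ we have $1-e^{-x}\ge x^+/(1+L)-2x^-$. Using $(\varphi_i'-\varphi_i)^2\ge0$, then (1), and then $c_i\in[1,\Upsilon]$,

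$$\varphi_i'-\varphi_i\ \ge\ \varphi_i^2\Big(\frac1{\varphi_i}-\frac1{\varphi_i'}\Big)\ =\ \sum_\tau\frac{w_{i\tau}}{c_i}\big(1-e^{-\Delta_{i\tau}}\big)\ \ge\ \frac{\sum_\tau w_{i\tau}\Delta_{i\tau}^+}{\Upsilon(1+L)}-A.$$

Thus no score falls by more than $A$. On the other hand, $\sum_{i,\tau}w_{i\tau}\Delta_{i\tau}=\eta\|G\|$, so averaging over $i$ gives

$$\frac1n\sum_i(\varphi_i'-\varphi_i)\ge\Big(\frac{6\Upsilon T^2}{1+L}-1\Big)A\ge\Big(\frac6{5\theta}-1\Big)A\ge\frac A\theta.$$

Here we used $1+\log(2T)\le\frac54\sqrt{2T}$ and $1/\theta\ge8$. The potential is therefore non-decreasing.

Finally, $|\langle Z_{j\tau},W_0\rangle|\le\eta B^2\le L/2$, so (1) gives $\varphi_j(W_0)\ge e^{-L/2}/T=2\theta$. Since the average score lies in $[0,1]$, we conclude that $\varphi_j(W_t)\ge\varphi_j(W_0)-\theta\ge\theta$. ∎

**Lemma 4 (Orthogonal drift).** *Under Ass. 2, if $\langle W,U\rangle\ge0$ and $\min_i\varphi_i(W)\ge\theta$, then $\langle\overline G(W),W^\perp\rangle\le\Lambda H$.*

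*Proof.* Index the at most $nT$ pairs $(i,\tau)$ by $k$, and let $s:=\langle W,U\rangle$. By the KKT conditions of (W-SVM), $U$ is a nonnegative combination of those $Z_k$ with $\langle Z_k,U\rangle=1/\Lambda$. Since $\langle U,W^\perp\rangle=0$, one of them, say $Z_*$, satisfies $\langle Z_*,W^\perp\rangle\le0$. Therefore

$$\langle Z_*,W\rangle\le s/\Lambda,\qquad\langle Z_k,W\rangle\ge s/\Lambda+\langle Z_k,W^\perp\rangle\quad\text{for every }k.$$

Let $w_*$ be the weight of $Z_*$ in (4). The probabilities $p_k:=w_k/w$ then satisfy

$$p_k\le w_k/w_*\le\Upsilon\theta^{-2}e^{-\langle Z_k,W^\perp\rangle}.$$

By Jensen's inequality,

$$\frac{\langle G,W^\perp\rangle}{w}=\sum_kp_k\langle Z_k,W^\perp\rangle\le\log\sum_kp_ke^{\langle Z_k,W^\perp\rangle}\le\log(nT\Upsilon\theta^{-2})=H.$$

The claim follows because $w\le\Lambda\|G\|$ by (5). ∎

### A.3 Proof of Theorem 1

Note that $\eta\le L/(2B^2)\le\Lambda H$. By (6) and Lem. 3, Lem. 4 applies to $W_t$ for every $t\ge1$. Hence

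$$\|W_{t+1}^\perp\|^2\le\|W_t^\perp\|^2+2\eta\langle\overline G(W_t),W_t^\perp\rangle+\eta^2\le\|W_t^\perp\|^2+3\eta\Lambda H.$$

Also, $\|W_1^\perp\|^2\le(3\eta/2)^2\le3\eta\Lambda H$. Summing gives

$$\|W_t^\perp\|^2\le3\eta\Lambda Ht.\tag{7}$$

Combining (6) and (7) with $(1+x)^{-1/2}\ge1-x/2$, we obtain

$$\langle\overline W_t,U\rangle=\Big(1+\frac{\|W_t^\perp\|^2}{\langle W_t,U\rangle^2}\Big)^{-1/2}\ge1-\frac{24B^4\Lambda^3H}{\eta t}.\qquad∎$$

### A.4 Proof of Lemma 1

For $t\ge32B^4\Lambda^2C=768B^8\Lambda^5H/\eta$, the bounds (6) and (7) give

$$\langle Z_{i\tau},W_t\rangle\ge\frac{\eta t}{4B^2\Lambda^2}-2B^2\sqrt{3\eta\Lambda Ht}\ge\frac{\eta t}{8B^2\Lambda^2}.$$

Substituting this in (1) proves the claim. ∎

## B Counterexamples to the Printed Hypotheses

This appendix supports Sec. 3.3 and plays no part in the proof of Thm. 1.

### B.1 Condition (P) Does Not Imply Convergence

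Let $T=3$, $n=3000$ and $M=1000$, and let $\mu,\nu,e_1,\dots,e_n$ be orthonormal. Put $\xi_i=-\nu$ for $i<n$ and $\xi_n=4\nu$. Take all labels equal to $+1$, the decoder $u_*=\mu$, and

$$x_{i,1}=\mu,\qquad x_{i,2}=\xi_i+Me_i,\qquad x_{i,3}=\xi_i-Me_i.$$

The scores are $(1,0,0)$, so Ass. 2 holds and $\Upsilon=e$ under either definition. The matrix $\mu\mu^\top$ is feasible for (W-SVM). The second line of (P) is vacuous. The first holds because $\mu$ is orthogonal to all non-optimal tokens, $|\langle\xi_i,\xi_j\rangle|\le4$ for $i\ne j$, and $M^2\ge48en$.

**Claim.** *For every $\eta$ and $W_0$ satisfying (3), $\overline W_t$ does not converge to $\overline W_{\rm mm}$.*

*Proof.* We track $a:=(\mu+\nu)^\top W_t\mu$, $a':=(\mu-4\nu)^\top W_t\mu$ and $\omega_i:=e_i^\top W_t\mu$. By (4),

$$G=\sum_iw_i\big(\mu-\xi_i-M\tanh(M\omega_i)\,e_i\big)\mu^\top.$$

Each step moves $\omega_i$ in the direction of zero by at most $\eta$. Hence $|\omega_i|\le\eta\le M^{-2}$ at all times, and $2\cosh(M\omega_i)\in[2,3]$.

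We show by induction that $a\ge-1$ and $a+a'\le1$. Both hold at $t=0$, since $\|W_0\|\le M^{-2}$. Let $E_i:=1/\varphi_i-1$, so that $w_i=c_iE_i/(1+E_i)^2$. For $i<n$, we have $E_i=2\cosh(M\omega_i)e^{-a}\le9$, and so $w_i\ge e^{-a}/50$. For the last sample, $w_n\le e/E_n\le e^{1+a'}/2\le4e^{-a}$. Thus $P:=\sum_{i<n}w_i\ge14w_n$. The increments of $a$ and $a+a'$ are positive multiples of $2P-3w_n\ge0$ and $14w_n-P\le0$, respectively. This completes the induction.

Now let $Z:=(Z_{n2}+Z_{n3})/2$. Then $\langle Z,W_t\rangle=a'\le2$ for all $t$. Moreover, $\|W_t\|\to\infty$ by (6), which does not use Ass. 1. Hence $\limsup_t\langle Z,\overline W_t\rangle\le0$, whereas $\langle Z,\overline W_{\rm mm}\rangle\ge1/\Lambda$. ∎

### B.2 Score Gaps Alone Do Not Control the Rate

Let $n=T=2$, with four orthonormal tokens and labels $+1$. Choose $u_*$ so that the two sequences have scores $(1,0)$ and $(M+1,M)$. For every $M$, we have $B=\Lambda=1$, and the main-text parameter of [VDT] equals $e$. The matrices $Z_{12}$ and $Z_{22}$ are orthogonal with equal norms, and $W_{\rm mm}=(Z_{12}+Z_{22})/2$.

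Since $c_2/c_1\le e^{1-M}$, the direction $\overline G$ tends to $\overline Z_{12}$ uniformly on bounded sets as $M\to\infty$. For fixed $t$, $\eta$ and $W_0$, it follows that $W_t\to W_0+\eta t\overline Z_{12}$. The correlation of this limit with $W_{\rm mm}$ tends to $1/\sqrt2$ as $t\to\infty$. Hence no convergence rate holds uniformly in $M$, and $\Upsilon$ must account for differences between the $\gamma_i$, as it does in Sec. 3.1.
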